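# On the Split Path formulation with ordered service chains: a doubly logarithmic integrality gap for uncapacitated symmetric networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Addis, Carello and Gao showed that Virtual Network Function placement with simple path routing reduces to the single service case when all demands request the same chain and the services have equal capacities. For demands with different chains they proposed an extension of the Split Path formulation. We determine the strength of that extension on symmetric networks with uncapacitated links and services, after a preprocessing based on biconnected components. With $|N|$ nodes, $|F|$ service types and chains of length at most $L$, the worst-case integrality gap is $\Theta(\min\{L,\log\log|F|,\log\log|N|\})$. The upper bound comes from a deterministic polynomial-time rounding, and the lower bound already holds on path networks. Under the Unique Games Conjecture, for every fixed $L\ge100$ the problem on path networks is NP-hard to approximate within a factor $L/100$.

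**Keywords:** Virtual Network Functions, Service chains, ILP formulations, Integrality gap, Approximation algorithms

## 1. Introduction

In a virtualized network, services such as firewalls and proxies run as Virtual Network Functions (VNFs) on the nodes. Each traffic demand has to visit a sequence of services, called its chain, in a prescribed order. The operator wants to serve all demands with as few VNF instances as possible.

Addis, Carello and Gao [1] study this problem when every demand must follow a simple path. They prove that the relaxation of the Split Path (SP) formulation is at least as strong as that of the Placement and Routing formulation. Their analysis concerns one service type, and their Property 2.1 transfers single service solutions to demands sharing a common chain. For different chains they write down an extension of SP [1, Appendix B], but do not study its relaxation.

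We ask how much of the effect of service order this relaxation captures. To isolate that effect we take links and services to be uncapacitated, as in the high capacity instances of [1].

### 1.1. A short literature review

The complexity of the single service problem is studied in [2], and formulations with partial orders are given in [3]. For a single service, logarithmic approximations are known with prescribed routes [14] and with capacities and bounds on route length [11].

The closest work is that of Tomassilli, Giroire, Huin and Pérennes [15]. They place ordered chains on prescribed routes and obtain logarithmic approximation factors through a reduction to set cover. They also give an exact algorithm for a class of tree instances. On a tree every route is forced, so there our problem is the unit cost case of theirs. To our knowledge, no sublogarithmic factor was known for arbitrary chains and arbitrarily many types, even on a path.

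Bosman and Olver [5] give an $O(\log\log)$-approximation for submodular joint replenishment. It applies to path networks if the whole chain of each demand must be served at one node. Their relaxation does not cover chains spread over several nodes. We borrow from them the idea of buying everything at a sparse set of locations to shorten the horizon.

### 1.2. Paper contribution

Let
$$\gamma=\min\{L,\ \log\log|F|,\ \log\log|N|\},$$
where logarithms are in base 2 and $\log\log n$ is read as 1 for $n<4$. For uncapacitated symmetric networks we prove the following.

- The preprocessed SP relaxation can be rounded in polynomial time with loss $O(\gamma)$ (Theorems 3.1 and 4.1).
- A loss of $\Omega(\gamma)$ is unavoidable, even on a path with all demands travelling in the same direction (Theorem 5.1).
- Under the Unique Games Conjecture, and unless P = NP, no polynomial-time algorithm improves the linear dependence on $L$ (Theorem 5.2).

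Section 2 defines the problem and the formulation. Section 3 derives the properties of the relaxation that we need. Section 4 presents the rounding, and Section 5 the lower bounds. Section 6 concludes.

## 2. Problem description and formulation

The network $G(N,A)$ is connected and symmetric: $(i,j)\in A$ implies $(j,i)\in A$. The set of service types is $F$. Each demand $k\in D$ has an origin $o_k$, a destination $t_k\ne o_k$, and a chain $f^k(1),\dots,f^k(n_k)$ of distinct types, with $n_k\le L$.

A *placement* $X$ gives a set $X_f\subseteq N$ for each type $f$, and costs $\sum_f|X_f|$. It *serves $k$ along* a sequence of nodes $v_1,\dots,v_\ell$ if there are indices $m_1\le\dots\le m_{n_k}$ with $v_{m_s}\in X_{f^k(s)}$ for all $s$. As in [1], several services may be received at one node. A placement is *feasible* if it serves each demand $k$ along some simple $o_k$–$t_k$ path. The minimum cost of a feasible placement is denoted by OPT.

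### 2.1. General remarks

When chains differ, the types cannot be treated separately. The following example uses the usual counting argument for 2-hop labels [6] on a path.

**Example 2.1.** Take the path on nodes $1,\dots,n$, with types $1,\dots,n$. For all $i<j$, a demand goes from $i$ to $j$ with chain $(j,i)$. If order is ignored, $n$ instances suffice: type $i$ is placed at node $i$.

Now impose the order, and let $d=j-i$. The demand receives type $j$ at a node $p$ and type $i$ at a node $p'$, with $i\le p\le p'\le j$. Hence $j-p$ or $p'-i$ lies in $[d/2,d]$, and we charge the demand to the corresponding instance. Among demands for which $d$ is a power of 3, no instance is charged twice. So $\mathrm{OPT}=\Omega(n\log n)$.

### 2.2. The Split Path relaxation

Variable $y_{if}$ installs type $f$ at node $i$. Variable $z_i^{ks}$ assigns the $s$-th service of demand $k$ to node $i$. Variables $x^{ks}_{ij}$ describe the subpath leading to that service, or to $t_k$ when $s=n_k+1$. The constant vectors $z^{k0}$ and $z^{k,n_k+1}$ are the indicators of $o_k$ and $t_k$.

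We call the biconnected components of $G$, including bridges, its *blocks*. All simple $o_k$–$t_k$ paths use edges of the same blocks. Let $N_k$ be the union of these blocks.

The relaxation has all variables in $[0,1]$. It minimizes $\sum_{i,f}y_{if}$ subject to, for all $k\in D$ and $i\in N$,

$$\sum_{j\in N}z_j^{ks}=1,\qquad z_i^{ks}\le y_{i,f^k(s)}\qquad(1\le s\le n_k),\tag{1}$$

$$\sum_{j:(i,j)\in A}x_{ij}^{ks}-\sum_{j:(j,i)\in A}x_{ji}^{ks}=z_i^{k,s-1}-z_i^{ks}\qquad(1\le s\le n_k+1),\tag{2}$$

$$\sum_s\sum_{j:(j,i)\in A}x_{ji}^{ks}\le1,\qquad\sum_s\sum_{j:(i,j)\in A}x_{ij}^{ks}\le1,\tag{3}$$

$$z_i^{ks}=0\quad\text{if }i\notin N_k\qquad(1\le s\le n_k).\tag{4}$$

We denote its value by LP. Every feasible placement yields an integer solution, so $\mathrm{LP}\le\mathrm{OPT}$. Constraints (1)–(3) are those of [1, Appendix B] without capacities. Constraint (4) extends the preprocessing of [1, Section 2.2] to demands that cross several blocks.

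**Remark 2.1.** Without (4) the gap is linear in $|N|$ even for one type, by the mechanism of [1, Section 3.1.1]. Take complete blocks $\{c_{j-1},c_j,o_j,t_j\}$ for $j=1,\dots,m$, with demands from $o_j$ to $t_j$. Half of each demand can travel to $c_0$ and back, and the other half to $c_m$ and back. This gives value 1, whereas $\mathrm{OPT}\ge m/2$.

## 3. Properties of the continuous relaxation

Fix an optimal solution $(x,y,z)$ of (1)–(4). For node weights $w$ we write $w(U)=\sum_{v\in U}w(v)$.

### 3.1. From biconnected components to a tree

Choose a root in $N$. The *head* of a block is its node closest to the root. Replacing each block by a star centred at its head gives a rooted tree $\mathcal T$ on $N$. Let $P_k$ be the $o_k$–$t_k$ path of $\mathcal T$. Define
$$w_f(v)=y_{vf}+\sum_{u\text{ child of }v}y_{uf},\qquad W=\sum_f w_f.$$
Then $W(N)\le2\,\mathrm{LP}$.

**Property 3.1.** Let $k$ be a demand and $P_k=(v_1,\dots,v_\ell)$.

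(a) Some simple $o_k$–$t_k$ path of $G$ visits $v_1,\dots,v_\ell$ in this order.

(b) There are probability distributions $\mu_1,\dots,\mu_{n_k}$ on $P_k$ such that $\mu_s\le w_{f^k(s)}$ pointwise and, for each $m$, the quantity $\Gamma_s(m)=\mu_s(\{v_1,\dots,v_m\})$ is nonincreasing in $s$.

*Proof.* Let $B_1,\dots,B_p$ be the blocks crossed by the demand, where $B_j$ is entered at $c_{j-1}$ and left at $c_j$. Thus $c_0=o_k$ and $c_p=t_k$. The path $P_k$ is $c_0,\dots,c_p$, with the head of $B_j$ inserted between $c_{j-1}$ and $c_j$ whenever it differs from both. By Menger's theorem, any two nodes of a biconnected graph are joined by a simple path through any third node. This proves (a).

Define $\psi:N_k\to P_k$ by fixing each $c_j$ and sending the other nodes of $B_j$ to the head of $B_j$. By (4), the image $\mu_s$ of $z^{ks}$ under $\psi$ is a probability distribution. Since $\psi(v)$ is $v$ or its parent, (1) gives $\mu_s\le w_{f^k(s)}$.

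For $j\ge1$, let $V_j$ be the component of $G-c_j$ containing $o_k$. The flow $\sum_s x^{ks}$ sends one net unit out of $V_j$, and every arc leaving $V_j$ enters $c_j$. By (3), at most one unit enters $c_j$. Hence no flow enters $V_j$, and none enters $V_j\cup\{c_j\}$. Likewise no flow enters $\{o_k\}$, because its net outflow is 1 and its outflow is at most 1.

If $U$ is any of these sets, summing (2) over $U$ gives $z^{k,s-1}(U)\ge z^{ks}(U)$. The preimage under $\psi$ of each nonempty proper prefix of $P_k$ is $U\cap N_k$ for one of these sets. This proves (b). ■

By (a), it suffices to serve every demand $k$ along $P_k$.

### 3.2. Unserved demands

The next property is the only information about the chains that our rounding procedures use.

**Property 3.2.** Suppose that $X$ does not serve $k$ along $P_k=(v_1,\dots,v_\ell)$. Then there are numbers $\Phi(0)=0,\Phi(1),\dots,\Phi(\ell)=1$ and types $g_1,\dots,g_\ell$ such that, for each $m\in\{1,\dots,\ell\}$, we have $v_m\notin X_{g_m}$ and
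$$\Phi(b)-\Phi(a)\le w_{g_m}(\{v_{a+1},\dots,v_b\})\qquad\text{whenever }0\le a\le m\le b\le\ell.\tag{5}$$
Moreover, the sequence $g_1,\dots,g_\ell$ consists of at most $n_k$ constant runs.

*Proof.* Let $\rho(m)$ be the least $s$ such that the first $s$ services of the chain cannot be served along $v_1,\dots,v_m$. Put $g_m=f^k(\rho(m))$. The function $\rho$ is nondecreasing. Also $v_m\notin X_{g_m}$, since otherwise service $\rho(m)$ could be received at $v_m$.

Set $\Phi(m)=\Gamma_{\rho(m)}(m)$ for $m\ge1$. Property 3.1(b) gives $\Phi(b)\le\Gamma_{\rho(m)}(b)$ and $\Phi(a)\ge\Gamma_{\rho(m)}(a)$. Subtracting and using $\mu_{\rho(m)}\le w_{g_m}$ gives (5). ■

We call $\Phi(b)-\Phi(a)$ the *gain* of the subpath $v_{a+1},\dots,v_b$. Gains are additive, but may be negative.

### 3.3. Short chains

We use a standard separator fact.

**Remark 3.1.** For weights $w\ge0$ and $\beta>0$, one can delete at most $w(N)/\beta$ nodes from $\mathcal T$ so that every remaining component has weight less than $\beta$. Indeed, repeatedly choose a deepest node whose current subtree has weight at least $\beta$, and discard that subtree.

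**Theorem 3.1.** On an uncapacitated symmetric network, a feasible placement of cost at most $2L\cdot\mathrm{LP}$ can be computed in polynomial time.

*Proof.* Let $X_f$ be the set given by Remark 3.1 for $w_f$ and $\beta=1/L$. The cost is at most $L\,W(N)\le2L\cdot\mathrm{LP}$.

Suppose that a demand $k$ is not served along $P_k$. In Property 3.2, a run of type $g$ lies in one component of $\mathcal T-X_g$. By (5), its gain is less than $1/L$. There are at most $L$ runs and their gains add up to 1, a contradiction. ■

## 4. Rounding for chains of arbitrary length

Let $T=\lceil\log\log(10\min\{|F|,|N|\})\rceil$ and $h=2^T$. The main result of this section is the following.

**Theorem 4.1.** On an uncapacitated symmetric network, a feasible placement of cost at most $(352T+184)\,\mathrm{LP}$ can be computed in deterministic polynomial time.

We split the tree recursively into clusters, over $h$ levels. Installing each type at the boundary of every cluster in which it has constant weight would lose a factor $h$. We do so only when the weight also grows fast enough along certain larger clusters. These are found by rounding the level up to multiples of powers of 2, as in a binary indexed tree [7].

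### 4.1. The cluster hierarchy and the placement

A *cluster* is a connected node set of $\mathcal T$ with at most two *boundary edges*, that is, edges of $\mathcal T$ leaving it. The following construction is standard.

**Property 4.1.** One can compute in polynomial time a set $S\subseteq N$ with $|F|\,|S|\le2W(N)$, and clusters of levels $h,\dots,0$, such that:

(a) the clusters of level $h$ are the components of $\mathcal T-S$;

(b) those of level $\sigma-1$ arise by deleting at most two nodes from each cluster of level $\sigma$ and taking the components, which are called its children;

(c) every cluster $C$ of level 0 has $W(C)<1/10$.

*Proof.* We first split a weighted cluster $C$ into clusters of at most half its weight. Let $c$ be a weighted centroid of $C$. If $C$ has at most one boundary edge, delete $c$.

Otherwise, consider the path in $C$ joining the two boundary edges. Let $c'$ be its node closest to $c$, and delete $c$ and $c'$. Each component of $C-c'$ retains at most one old boundary edge, and the one containing $c$, if any, retains none. Hence all components of $C-\{c,c'\}$ are clusters.

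If $|N|\le|F|$, take $S=\emptyset$ and split using unit weights. Since $2^h>|N|$, there are no clusters of level 0.

If $|F|<|N|$, apply Remark 3.1 to $W$ with $\beta=|F|$. Let $S$ be the closure of the resulting set under lowest common ancestors, which at most doubles its size. Each component of $\mathcal T-S$ has at most one upward and one downward boundary edge. Split using the weights $W$. At level 0 the weight is less than $|F|2^{-h}\le1/10$. ■

For an integer $\sigma\ge1$, let $\nu(\sigma)$ be the largest $i$ such that $2^i$ divides $\sigma$. Let $\lceil\sigma\rceil_j$ be the least multiple of $2^j$ that is at least $\sigma$. For a cluster $C$, let $C^{\tau}$ denote its ancestor of level $\tau$.

A cluster $C$ of level $\sigma$ is *$f$-heavy* if $w_f(C)\ge1/10$. It is *$f$-selected* if it is $f$-heavy, $0<\sigma<h$, and
$$w_f\big(C^{\lceil\sigma\rceil_j}\setminus C\big)\ \ge\ \frac{j-\nu(\sigma)}{4T}\qquad\text{for all }j\text{ with }\nu(\sigma)<j\le T.\tag{6}$$

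We let $X_f$ consist of:

- the nodes of $S$;
- the nodes $v$ with $w_f(v)\ge1/10$;
- both endpoints of each boundary edge of each $f$-selected cluster.

### 4.2. Feasibility

**Property 4.2.** The placement $X$ serves every demand $k$ along $P_k$.

*Proof.* Suppose that $k$ is not served, and take $\Phi$ and $g_m$ from Property 3.2. The path $P_k$ avoids $S$, since all types are installed there. So it lies in a cluster $C_h$ of level $h$.

A cluster that meets $P_k$ does so in a subpath, and we define its gain as the gain of that subpath. Thus $C_h$ has gain 1. By (5), clusters of level 0 have gain less than $1/10$. So does each single node $v_m$, because $v_m\notin X_{g_m}$.

Starting from $C_h$, pass to a child of gain at least $1/10$ for as long as possible. This gives clusters $C_h\supseteq\dots\supseteq C_\tau$, indexed by level, with $\tau\ge1$. The subpath $P_k\cap C_\tau$ splits into at most two deleted nodes and at most three intersections with children. Hence $C_\tau$ has gain less than $1/2$.

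Write $P_k\cap C_\sigma=\{v_{a_\sigma+1},\dots,v_{b_\sigma}\}$. Then
$$\big(\Phi(b_h)-\Phi(b_\tau)\big)+\big(\Phi(a_\tau)-\Phi(a_h)\big)>\tfrac12 .$$
So one of the functions $\varphi(\sigma)=\Phi(b_\sigma)$ (the *right case*) and $\varphi(\sigma)=-\Phi(a_\sigma)$ (the *left case*) satisfies $\varphi(h)-\varphi(\tau)>1/4$.

Put $\tau_j=\lceil\tau\rceil_j$ for $0\le j\le T$, so that $\tau_0=\tau$ and $\tau_T=h$. Choose $i$ minimizing $\varphi(\tau_i)-i/(4T)$. The value at $T$ exceeds the value at 0, so $i<T$. With $\sigma=\tau_i$, we have $\lceil\sigma\rceil_j=\tau_j$ and
$$\varphi(\tau_j)-\varphi(\sigma)\ge\frac{j-i}{4T}\qquad(i<j\le T).\tag{7}$$
In particular $\tau_{i+1}\ne\sigma$. Therefore $\nu(\sigma)=i$ and $\sigma<h$.

Let $m=b_\sigma$ in the right case and $m=a_\sigma$ in the left case. Since $\varphi(h)\ne\varphi(\sigma)$, we have $1\le m<\ell$, and $v_mv_{m+1}$ is a boundary edge of $C_\sigma$.

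Now use (5) at this $m$. The pair $(a_\sigma,b_\sigma)$ shows that $C_\sigma$ is $g_m$-heavy. The pair $(b_\sigma,b_{\tau_j})$ in the right case, or $(a_{\tau_j},a_\sigma)$ in the left case, gives
$$w_{g_m}(C_{\tau_j}\setminus C_\sigma)\ge\varphi(\tau_j)-\varphi(\sigma).$$
By (7), $C_\sigma$ is $g_m$-selected. Hence $v_m\in X_{g_m}$, contradicting Property 3.2. ■

### 4.3. Cost

An integer interval $[a,b]$ is *dyadic* if $b-a=2^e$ for some integer $e\ge0$ and $2^e$ divides $a$.

**Property 4.3.** Let $J=[a,b]$ be dyadic of length $2^e$, and let $\xi$ be nondecreasing on $J$. Call an integer $\sigma$ with $a<\sigma<b$ *steep in $J$* if
$$\xi(\lceil\sigma\rceil_j)-\xi(\sigma)\ge j-\nu(\sigma)\qquad\text{for all }j\text{ with }\nu(\sigma)<j\le e.$$
Then $J$ has at most $\xi(b)-\xi(a)$ steep points.

*Proof.* We use induction on $e$. The claim is clear if there is no steep point. Otherwise let $\sigma$ be the largest one, and let $i=\nu(\sigma)$.

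Let $d_j$ be the largest multiple of $2^j$ not exceeding $\sigma$, so that $a=d_e\le\dots\le d_i=\sigma$. Each $[d_{j+1},d_j]$ is a point or a dyadic interval of length $2^j$. A steep point of $J$ in its interior is also steep in it. By induction, these interiors contain at most $\xi(\sigma)-\xi(a)$ steep points in total.

The other steep points are among $d_i,\dots,d_{e-1}$. There are at most $e-i$ of them, and $e-i\le\xi(b)-\xi(\sigma)$ because $\sigma$ is steep. ■

**Property 4.4.** There are at most $(44T+20)\,w_f(N)$ $f$-selected clusters.

*Proof.* The $f$-heavy clusters form a forest. Its leaves are disjoint sets, so there are at most $10w_f(N)$ of them. Cut the forest just below each cluster that has two or more heavy children. This leaves at most $20w_f(N)$ strings $C_a\subseteq\dots\subseteq C_b$ of consecutive levels. The sets $C_b\setminus C_a$ of different strings are disjoint.

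Fix a string. If $a<b$, divide $[a,b]$ into its maximal dyadic subintervals, of which there are at most $2T$. In all cases there are at most $2T+1$ endpoints. By (6), the level of any other selected cluster of the string is steep in its subinterval for $\xi(\sigma)=4T\,w_f(C_\sigma)$.

By Property 4.3, the string contains at most $2T+1+4T\,w_f(C_b\setminus C_a)$ selected clusters. Summing over the strings gives the bound $\big(20(2T+1)+4T\big)w_f(N)$. ■

*Proof of Theorem 4.1.* The placement is computed in polynomial time, and it is feasible by Properties 4.2 and 3.1(a). Each selected cluster contributes at most four nodes. The cost is therefore at most
$$\big(2+10+4(44T+20)\big)W(N)\le(352T+184)\,\mathrm{LP}.\qquad ■$$

## 5. Worst-case instances

### 5.1. A matching integrality gap

**Theorem 5.1.** For each integer $K\ge2$ there is an uncapacitated instance on a path, with all demands directed from left to right, such that
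$$L=K,\qquad|F|,|N|\le2^{2^{4K}},\qquad\mathrm{OPT}\ge\frac{K}{72}\,\mathrm{LP}.$$

Given upper bounds on $L$, $|F|$ and $|N|$ with $\gamma\ge8$, we may take $K=\lfloor\gamma/4\rfloor$. Together with Theorems 3.1 and 4.1, this shows that the worst-case gap is $\Theta(\gamma)$.

**The instance.** Let $H=K4^K$ and $M=2^{2H+2}$. The network is the path on $0,1,\dots,3M$. A type is a triple $(\theta,a,c)$ of integers, consisting of a *stage* $1\le\theta\le2K$, an *anchor* $0\le a<2M$, and a *copy number* $1\le c\le2^\theta$. Both $|F|$ and $|N|$ are at most $2^{2H+2K+4}\le2^{2^{4K}}$.

The *satellites* of this type are the nodes $a+2^{e2^\theta}$, with *index* $e=1,\dots,2H/2^\theta$. For $r\in\mathbb Z_K$, let $X_f^r$ consist of the anchor of $f$ and its satellites of index $r$ modulo $K$. Then $|X_f^r|=1+2^{2K-\theta+1}\le3\cdot2^{2K-\theta}$. Hence
$$\Lambda:=\sum_f|X_f^r|\le12HM,$$
and $\Lambda$ does not depend on $r$.

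For an integer $0\le\sigma<H$, put
$$e_\theta(\sigma)=\lceil\sigma/2^\theta\rceil+1,\qquad\lambda_\theta(\sigma)=2^\theta e_\theta(\sigma).$$
These numbers satisfy
$$\sigma<\lambda_\theta(\sigma)<\sigma+2^{\theta+1}\le2H,\qquad\lambda_{\theta+1}(\sigma)\ge\lambda_\theta(\sigma)+2.\tag{8}$$

There is one demand for each $\sigma$ and each sequence of types $f_j=(\theta_j,a_j,c_j)$, $j=1,\dots,K$, such that
$$\theta_1<\dots<\theta_K\qquad\text{and}\qquad a_{j+1}\ge a_j+2^{\lambda_j}\quad(j<K).$$
Here and below we abbreviate $e_j=e_{\theta_j}(\sigma)$ and $\lambda_j=\lambda_{\theta_j}(\sigma)$. The demand has origin $a_1+2^\sigma$, destination $a_K+2^{\lambda_K}$ and chain $f_1,\dots,f_K$.

**Property 5.1.** For each $i\in\{1,\dots,K\}$, such a demand can receive $f_j$ at its satellite of index $e_j+i-j$ for $j\le i$, and at its anchor for $j>i$. Consequently $\mathrm{LP}\le\Lambda$.

*Proof.* For $j\le i$, the node used is $a_j+2^{E_j}$, where
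$$E_j=2^{\theta_j}\lceil\sigma/2^{\theta_j}\rceil+(i-j+1)2^{\theta_j}.$$
Both terms are nondecreasing in $j$. For the second, use $i-j+1\le2(i-j)$ when $j<i$. Thus $\sigma<E_1\le\dots\le E_i=\lambda_i\le2H$, and these satellites exist.

The anchors increase, and $a_i+2^{\lambda_i}\le a_{i+1}$ if $i<K$. So the $K$ nodes appear in the required order between origin and destination.

Different values of $i$ use different satellites of $f_j$. The average of the $K$ routings therefore satisfies (1)–(4) with $y=1$ on anchors and $y=1/K$ on satellites. Its cost is $\Lambda$. ■

**Property 5.2.** Every feasible placement costs more than $KHM/6$, and hence more than $K\Lambda/72$.

*Proof.* Let $X$ have cost at most $KHM/6$. We construct a demand that it does not serve.

For each pair $(\theta,a)$, choose the copy with the fewest instances, and call its node set $X_{\theta,a}$. Then
$$\sum_{\theta,a}2^\theta|X_{\theta,a}|\le KHM/6.$$

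*Choosing $\sigma$.* Let $Z_{\sigma,\theta}$ be the set of anchors $a$ for which $X_{\theta,a}$ meets the interval
$$[\,a+2^\sigma,\ a+4\cdot2^{\lambda_\theta(\sigma)}\,].$$
By (8), a node $a+d$ lies in this interval only if $\sigma\le\log d\le\sigma+2^{\theta+1}+1$. This holds for at most $2^{\theta+1}+2\le3\cdot2^\theta$ values of $\sigma$. Hence $\sum_{\sigma,\theta}|Z_{\sigma,\theta}|\le KHM/2$. Fix $\sigma$ with $\sum_\theta|Z_{\sigma,\theta}|\le KM/2$, and write $Z_\theta=Z_{\sigma,\theta}$.

*Choosing the stages.* Say that $\theta$ is *spoiled at* an integer $a\ge0$ if, for some $n\ge1$, at least half of the integers in $[a,a+n)$ belong to $Z_\theta$.

A stage $\theta$ is spoiled at no more than $2|Z_\theta|$ points. This is the one-sided Hardy–Littlewood maximal inequality. To see it, repeatedly take a witnessing interval for the leftmost spoiled point not yet covered. These intervals are disjoint, and each is at least half filled by $Z_\theta$.

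It follows that at some $a_1\in[0,M)$ at most $K$ stages are spoiled. Choose stages $\theta_1<\dots<\theta_K$ that are not spoiled at $a_1$.

*Choosing the anchors.* Taking $n=1$ shows that $a_1\notin Z_{\theta_1}$. Suppose that $j<K$ and that $a_j$ has been chosen with $0\le a_j-a_1\le2^{\lambda_j}$. The interval
$$[\,a_j+2^{\lambda_j},\ a_j+3\cdot2^{\lambda_j})$$
is contained in $[a_1,a_1+4\cdot2^{\lambda_j})$ and has half its length. So it contains a point $a_{j+1}\notin Z_{\theta_{j+1}}$. By (8), $a_{j+1}-a_1<4\cdot2^{\lambda_j}\le2^{\lambda_{j+1}}$ and $a_{j+1}<2M$, so the construction continues.

These stages and anchors, with the chosen copies, define a demand. Suppose that it is served at nodes $p_1\le\dots\le p_K$. Then $p_1\ge a_1+2^\sigma$. Whenever $p_j\ge a_j+2^\sigma$, the condition $a_j\notin Z_{\theta_j}$ forces
$$p_j>a_j+4\cdot2^{\lambda_j}.$$
For $j<K$, this gives $p_{j+1}\ge p_j>a_{j+1}+2^\sigma$. By induction $p_K>a_K+4\cdot2^{\lambda_K}$, which is beyond the destination. This is a contradiction. ■

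Theorem 5.1 follows from Properties 5.1 and 5.2.

### 5.2. Hardness of approximation

We now show that the dependence on $L$ belongs to the problem and not only to the formulation. We assume the Unique Games Conjecture [8]. A proof has been announced in [13], but we keep it as an explicit hypothesis.

**Theorem 5.2.** Assume the Unique Games Conjecture. For every fixed $L\ge100$, it is NP-hard to approximate OPT within a factor $L/100$ when the number of types is part of the input. This holds on uncapacitated path networks with all demands directed from left to right.

We turn the gap instance into a reduction, in the spirit of [10]. The tool is the following cyclic variant of the hypergraph hardness results of [4, 9]. It is proved in Appendix A by the standard method.

**Property 5.3.** Assume the Unique Games Conjecture, and fix $K\ge2$ and $\eta,\delta>0$. Given a finite set $V$ and a family $\mathcal E$ of tuples $(u_b)_{b\in\mathbb Z_K}$ of elements of $V$, it is NP-hard to distinguish the following cases.

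- *Yes:* there is a map $\chi:V\to\mathbb Z_K\cup\{*\}$ with $|\chi^{-1}(*)|\le\eta|V|$ such that each tuple has an $i\in\mathbb Z_K$ with $\chi(u_b)\in\{b+i,*\}$ for all $b$.
- *No:* every subset of $V$ of size at least $\delta|V|$ contains all entries of some tuple.

*Proof of Theorem 5.2.* Take the instance of Section 5.1 with $K=L$, which has constant size. Apply Property 5.3 with
$$\eta=\frac{\Lambda}{10|F||N|},\qquad\delta=\frac{2^{-|F||N|}}{10}.$$

Keep the network, and use the type set $F\times V$. For each old demand and each tuple $(u_b)\in\mathcal E$, create a demand with the same endpoints whose $j$-th service is $(f_j,u_{e_j-j})$. Subscripts of $u$ are taken modulo $K$.

In the Yes case, install $(f,u)$ on $X_f^{\chi(u)}$, or on all of $N$ if $\chi(u)=*$. For each new demand there is then an $i$ such that its $j$-th type is installed on all of $X_{f_j}^{e_j-j+i}$, for every $j$. By Property 5.1, the demand is served. The cost is at most $1.1\Lambda|V|$.

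In the No case, take any feasible placement. Each $u\in V$ determines a *pattern* $(X_{(f,u)})_{f\in F}$, and there are at most $2^{|F||N|}$ patterns. So at least $0.9|V|$ elements have a pattern shared by at least $\delta|V|$ elements.

The elements sharing such a pattern contain a tuple. The demands created from that tuple show that the pattern is feasible for the old instance. By Property 5.2, it costs more than $K\Lambda/72$. The total cost therefore exceeds $0.9K\Lambda|V|/72$.

The ratio between the two cases exceeds $K/88>L/100$. ■

## 6. Conclusions

On uncapacitated symmetric networks, the preprocessed Split Path relaxation has worst-case gap $\Theta(\min\{L,\log\log|F|,\log\log|N|\})$. In contrast, solving each service type separately can underestimate the optimum by a factor $\Omega(\log|F|)$, even with chains of length two.

We have not optimized the constants. For chains of practical length, the bound $2L$ of Theorem 3.1 is the better of the two guarantees. Our upper bounds do not cover binding capacities or asymmetric networks.

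## Appendix A. Proof of Property 5.3

We use two published results.

**Unique games.** An instance is a biregular bipartite graph with sides $P$ and $Q$, with a permutation $\pi_{pq}$ of $\{1,\dots,R\}$ on each edge $pq$. A labelling $\alpha$ satisfies this edge if $\alpha(q)=\pi_{pq}(\alpha(p))$. The Unique Games Conjecture is equivalent to the following statement [9] (see also [4]). For each $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish two cases:

- some labelling satisfies all edges incident with a set $Q'\subseteq Q$ of size at least $(1-\zeta)|Q|$;
- no labelling satisfies more than a fraction $\zeta$ of the edges.

**Influences.** Let $\Omega$ be a finite set with the uniform measure, and let $g:\Omega^R\to[0,1]$ have Efron–Stein decomposition $g=\sum_Ig_I$. Put
$$\mathrm{Inf}_r^{\le d}(g)=\sum_{I\ni r,\ |I|\le d}\|g_I\|_2^2.$$
These quantities are convex in $g$, are at most 1, and have sum at most $d$ over $r$.

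We use the following form of Mossel's theorem [12, Theorem 1.14, with Lemmas 2.9 and 6.2]. Let $\mathcal P$ be a distribution on $\Omega^K$ with uniform marginals, whose support is connected under changes of one entry. For each $\delta>0$ there are $d$ and $\tau>0$, independent of $R$, with this property: if
$$\mathbb E g\ge\delta/2\qquad\text{and}\qquad\mathbb E\prod_bg(\omega^b)=0,$$
where the $R$ columns $(\omega^b_r)_b$ are independent samples of $\mathcal P$, then $\mathrm{Inf}_r^{\le d}(g)\ge\tau$ for some $r$.

*Proof of Property 5.3.* Let $\Omega=(\mathbb Z_K\times\{1,\dots,n\})\cup\{*\}$, with $n$ so large that $1/|\Omega|\le\eta/2$.

To sample $\mathcal P$, choose $i\in\mathbb Z_K$ uniformly. Then, independently for each $b\in\mathbb Z_K$, let entry $b$ be $*$ with probability $1/|\Omega|$, and otherwise a uniform element of $\{b+i\}\times\{1,\dots,n\}$. The marginals are uniform. The support is connected, because entries can be changed to $*$ one at a time. Take $d$ and $\tau$ as above, and choose $\zeta<\min\{\eta/2,\ \delta\tau^2/(8d)\}$.

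Given a unique game, put $V=Q\times\Omega^R$. For each $p\in P$ and each choice of edges $pq_b$ ($b\in\mathbb Z_K$), repetitions allowed, put in $\mathcal E$ all tuples $((q_b,\omega^b))_b$ such that
$$\big(\omega^b_{\pi_{pq_b}(r)}\big)_b\in\operatorname{supp}\mathcal P\qquad\text{for every }r.$$
The construction has polynomial size.

Suppose first that $\alpha$ satisfies all edges incident with $Q'$. If $q\in Q'$ and $\omega_{\alpha(q)}\ne*$, let $\chi(q,\omega)$ be the $\mathbb Z_K$-component of $\omega_{\alpha(q)}$. Otherwise let $\chi(q,\omega)=*$. The fraction of stars is at most $\zeta+1/|\Omega|\le\eta$. The condition defining a tuple, at $r=\alpha(p)$, gives the Yes case.

Suppose next that some $V'\subseteq V$ of size at least $\delta|V|$ contains no tuple. Let $g_q$ be the indicator of $\{\omega:(q,\omega)\in V'\}$. Let $g_p(\omega)$ be the average of $g_q(\omega\circ\pi_{pq}^{-1})$ over the edges $pq$. Since $V'$ contains no tuple, $\mathbb E\prod_bg_p(\omega^b)=0$ for every $p$.

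By biregularity, at least a fraction $\delta/2$ of the vertices $p$ have $\mathbb Eg_p\ge\delta/2$. Each of them has a coordinate $\alpha(p)$ with $\mathrm{Inf}^{\le d}_{\alpha(p)}(g_p)\ge\tau$. By convexity, at least a fraction $\tau/2$ of its edges $pq$ satisfy
$$\mathrm{Inf}^{\le d}_{\pi_{pq}(\alpha(p))}(g_q)\ge\tau/2.$$

Each $g_q$ has at most $2d/\tau$ coordinates $r$ with $\mathrm{Inf}_r^{\le d}(g_q)\ge\tau/2$. Label $q$ by one of them uniformly at random, and give all remaining vertices arbitrary labels. The expected fraction of satisfied edges is at least $\delta\tau^2/(8d)>\zeta$. Hence, if no labelling satisfies more than a fraction $\zeta$ of the edges, we are in the No case. ■
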